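# The cost of adapting mirror descent to unknown growth of the constraints in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent with productive and non-productive steps adapts to the growth of the objective. After $O(\varepsilon^{-2})$ steps, the objective gap is at most the increase of the objective over the ball of radius $\varepsilon$ around a solution. We show that this rate is lost when the same guarantee is required of the constraints. For a fixed number of convex constraints of unknown growth, the dimension-free first-order oracle complexity is $\Theta(\varepsilon^{-4})$. For maxima of smooth convex functionals, accessed through one subgradient of each maximum, error bounds in terms of the gradients at the solution have complexity $\Theta(\varepsilon^{-3})$. These lower bounds also hold for randomized methods. With $M$ constraints, deterministic methods need $\Omega(M^2\varepsilon^{-4})$ and $\Omega(M\varepsilon^{-3})$ calls respectively, the latter for $M\le 1/(64\varepsilon)$. A mirror descent with self-tuning tolerances matches both bounds if a positive absolute tolerance is allowed. This tolerance may be exponentially small.

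**Keywords:** adaptive mirror descent, non-standard growth, functional constraints, lower oracle bound, productive step, non-productive step.

## Introduction

Non-smooth convex problems with constraints $g_m(x)\le0$, $m=1,\dots,M$, are often solved by switching between subgradients of the objective and of a violated constraint. The scheme is due to Polyak [1], and its mirror descent version to Nemirovski and Yudin [2]. Adaptive steps and stopping rules for it were developed in [3]. Stonyakin, Alkousa, Stepanov and Barinov [4] showed that any constraint exceeding the tolerance may be used at a non-productive step.

Algorithm 4 of [4] treats the objective and the constraints differently. The objective may grow arbitrarily, and its error is bounded by its growth near the solution $x_*$. This follows the analysis of normalized steps by Shor and Nesterov (see [5, 6]). For a smooth objective the error is at most $\varepsilon\|\nabla f(x_*)\|_*+L\varepsilon^2/2$, and maxima of smooth functionals are handled similarly. The constraints, however, enter the estimates through a global Lipschitz constant.

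Later work relaxes this in several ways. In [7] the non-productive steps are normalized too, and the violation is bounded by $\varepsilon$ times the global Lipschitz constant. Relative Lipschitz continuity is treated in [8], and non-Lipschitz strongly convex subproblems in [9]. The closest result is Nesterov's [10, Theorem 3]. For a constraint equal to a maximum of smooth functionals, it gives the growth bound for the objective and violation $L\varepsilon^2/2$ in $O(\varepsilon^{-2})$ steps. Each of those steps uses the linearizations of *all* the smooth pieces.

We ask whether a subgradient method can give each constraint the guarantee that [4] gives the objective. It can, but at a polynomial cost. We consider guarantees indexed by a growth exponent $r$. The value $r=1$ corresponds to global Lipschitz constants, $r=2$ to quadratic growth, and $r=\infty$ to purely local growth.

For fixed $M$ and $r>1$, and with no restriction on the dimension, the complexity is $\Theta(\varepsilon^{-(4-2/r)})$. Section 2 proves the lower bounds (Theorems 1 and 2). Section 3 matches their dependence on $M$ when a small absolute tolerance is allowed (Theorem 3). Section 4 removes that tolerance at the price of a higher power of $M$ (Theorem 4). Lower bounds on the price of adaptivity are known for stochastic optimization [11]; here the oracle is exact.

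## 1. Problem statement and auxiliary notions

Let $(E,\|\cdot\|)$ be a finite-dimensional normed space with dual norm $\|\cdot\|_*$, and let $X\subset E$ be closed and convex. For convex $f,g_1,\dots,g_M:E\to\mathbb R$ consider
$$
f(x)\to\min_{x\in X},\qquad g_m(x)\le0,\quad m=1,\dots,M. \tag{1}
$$
Let $d$ be a continuously differentiable, 1-strongly convex prox-function on $X$, with minimizer $x^0$ and $d(x^0)=0$. Assume that (1) has a solution $x_*$ with $d(x_*)\le\Theta_0^2$, where $\Theta_0$ is known. Put
$$
R=\sqrt2\,\Theta_0,\qquad K=R/\varepsilon\ge1,
$$
$$
V(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad
\mathrm{Mirr}_x(s)=\arg\min_{y\in X}\{\langle s,y\rangle+V(x,y)\}.
$$
Then $V(x,y)\ge\frac12\|x-y\|^2$ and $V(x^0,x_*)\le R^2/2$.

One *oracle call* at $x$ returns the value and one subgradient of each of $f,g_1,\dots,g_M$. Subgradients are denoted by $\nabla$. A method must work for every choice of subgradients by the oracle.

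Define the growth moduli, with maxima taken over balls in $E$:
$$
\omega_f(t)=\max_{\|x-x_*\|\le t}f(x)-f(x_*),\qquad
\omega_m(t)=\max_{\|x-x_*\|\le t}[g_m(x)]_+ .
$$
For $1\le r<\infty$ let
$$
\omega_m^{(r)}(\varepsilon)=\sup_{t\ge\varepsilon}(\varepsilon/t)^r\,\omega_m(t),
\qquad\text{and let}\qquad \omega_m^{(\infty)}(\varepsilon)=\omega_m(\varepsilon).
$$
The meaning of this quantity comes from the implication
$$
g_m(x)\le G\|x-x_*\|+C\|x-x_*\|^r\ \ \forall x
\quad\Longrightarrow\quad \omega_m^{(r)}(\varepsilon)\le G\varepsilon+C\varepsilon^r\qquad(G,C\ge0). \tag{2}
$$

We call $\bar x\in X$ an *$(\varepsilon,r)$-solution with floor $\gamma\ge0$* if
$$
f(\bar x)-f(x_*)\le\omega_f(\varepsilon),\qquad
g_m(\bar x)\le\max\{\gamma,\omega_m^{(r)}(\varepsilon)\}\quad\forall m. \tag{3}
$$
Thus $\varepsilon$ is a distance, as in [4, Theorem 2]. The method knows $\varepsilon,r,\gamma,\Theta_0$, but not the moduli. Our algorithms achieve (3) for every solution with $d(x_*)\le\Theta_0^2$. In the lower bounds, the guarantee fails for every solution.

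We use two known facts. The first is the standard mirror step inequality (see [4, Lemma 1]).

**Lemma 1.** *If $y^+=\mathrm{Mirr}_y(hs)$ with $h>0$ and $\|s\|_*\le1$, then*
$$
V(y^+,x_*)\le V(y,x_*)-h\langle s,y-x_*\rangle+h^2/2 .
$$

For convex $\varphi$ put $v_\varphi(x)=\langle\nabla\varphi(x),x-x_*\rangle/\|\nabla\varphi(x)\|_*$, with $v_\varphi(x)=0$ if $\nabla\varphi(x)=0$.

**Lemma 2** ([5, Lemma 3.2.1]). *If $v_\varphi(x)\le\varepsilon$, then $\varphi(x)\le\max_{\|y-x_*\|\le\varepsilon}\varphi(y)$.*

Indeed, the linearization of $\varphi$ at $x$ has maximum $\varphi(x)+\|\nabla\varphi(x)\|_*(\varepsilon-v_\varphi(x))$ over that ball.

**Remark 1.** If the numbers $\tau_m=\omega_m(\varepsilon)$ are supplied, then $\lceil K^2\rceil$ calls suffice for every $r$ and $M$, with $\gamma=0$. Take steps of size $\varepsilon$ along the normalized subgradient of any $g_m$ with $g_m(x)>\tau_m$. If there is none, use $f$ and call $x$ productive. By Lemma 2, non-productive steps have $v_{g_m}(x)>\varepsilon$. By Lemma 1, each step with $v>\varepsilon$ lowers $V(\cdot,x_*)$ by more than $\varepsilon^2/2$. So one of the first $\lceil K^2\rceil$ points is productive and has $v_f\le\varepsilon$. Any cost above $K^2$ is therefore a cost of adaptation.

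## 2. Lower bounds in the case of unknown growth of the constraints

In this section $X=E$ is Euclidean, $d(x)=\frac12\|x\|^2$ and $R=1$, so $K=1/\varepsilon$. Other values of $R$ follow by scaling. We use the convention $1/\infty=0$.

For $\sigma\in\{-1,1\}^D$ let $H(z)=\max_i\sigma_iz_i$. Let $\nabla H(z)=\sigma_ie_i$ for the smallest maximizing index $i$. The following sign-hiding argument is classical (see [2, 12]).

**Lemma 3.** *Let $\sigma$ be uniformly random. Suppose a method chooses at most $D/4$ points $z$ adaptively, observing $H(z)$ and $\nabla H(z)$. With probability at least $1/2$, all these points satisfy $H(z)\ge0$.*

*Proof.* To answer a query, uncover the signs in order of decreasing $|z_i|$, breaking ties by index. Stop at the first $i$ with $\sigma_iz_i\ge0$. Then $H(z)=|z_i|$ and $\nabla H(z)=\sigma_ie_i$. If there is no such $i$, all $D$ signs have been uncovered. In both cases the answer depends only on uncovered signs.

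Each newly uncovered sign stops the scan with conditional probability at least $1/2$. Hence a query uncovers at most two new signs in expectation. By Markov's inequality, all $D$ signs are uncovered with probability at most $1/2$. ∎

**Theorem 1.** *Let $1<r\le\infty$, $(MK)^{1/r}\le K/8$ and $0\le\gamma\le\varepsilon^2/M$. Put*
$$
T=K^2(MK)^{2-2/r}.
$$
*There is a finite family of problems (1), in dimension at most $M+1+T$, with 2-Lipschitz functionals and a common objective, with the following property. Every randomized method making at most $2^{-12}T$ oracle calls violates (3) on some problem of the family with probability at least $1/(2M+2)$. In particular, every such deterministic method fails on some problem.*

*Proof.* We build $M+1$ problems that the method cannot distinguish and that no output within its reach solves simultaneously.

1) *The construction.* Put
$$
\rho=4\varepsilon(MK)^{1/r},\qquad \lambda=\frac{2\rho}M,\qquad \beta=2\lambda\varepsilon,\qquad \eta=\frac\lambda2,\qquad D=\Big\lfloor\frac1{2\beta^2}\Big\rfloor .
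$$
The assumptions give $\rho\le\frac12$, $\lambda\le1$ and $\beta\le\frac14$. Also $D=\lfloor T/512\rfloor\ge8$ and $\gamma\le\lambda\varepsilon/8$.

Write $x=(u,y,z)\in\mathbb R\times\mathbb R^M\times\mathbb R^D$. Let $f(x)=|u|$ and
$$
w_m(x)=H(z)+\beta+y_m-\frac1M\sum_{k=1}^M y_k-\lambda u,\qquad
\mu(x)=\max\{H(z)+\beta,\ \|x\|-1\}.
$$
These functionals are convex. Each $w_m$ is $\sqrt3$-Lipschitz, and $\mu$ is 1-Lipschitz. Define
$$
a_0=(0,0,-\beta\sigma),\qquad a_j=(\tfrac12,-\rho e_j,-\beta\sigma),\quad j=1,\dots,M.
$$
All these points lie in the unit ball. Substitution gives
$$
\mu(a_j)=0,\qquad w_m(a_j)=0\ \ (m\ne j),\qquad w_j(a_j)=-\rho\ \ (j\ge1). \tag{4}
$$
For each $\sigma$ consider the problems with objective $f$ and the following constraints:
$$
\mathcal P_0:\ g_m=\max\{w_m,\ \eta\mu\};\qquad
\mathcal P_j:\ g_m=\max\Big\{w_m,\ \eta\mu,\ \frac{\eta\beta}4\|x-a_j\|\Big\}\quad(j\ge1).
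$$
The oracle differentiates the first active term of each maximum, using $\nabla H$ as above.

By (4), $a_0$ solves $\mathcal P_0$. The optimal value is $0$, and $\omega_f(\varepsilon)=\varepsilon$ at every solution. For $j\ge1$, the point $a_j$ is the only feasible point of $\mathcal P_j$.

2) *In $\mathcal P_j$, the $j$-th constraint has a small modulus.* By (4), $\omega_j(t)\le\max\{2t-\rho,\eta t\}$. Let $r<\infty$ and $t\ge\varepsilon$. Then $(\varepsilon/t)^r\eta t\le\eta\varepsilon$. The term $2t-\rho$ is positive only for $t>\rho/2$, and there
$$
(\varepsilon/t)^r\,2t\le\rho\,(2\varepsilon/\rho)^r=\frac{2^{-r}\rho}{MK}\le\frac{\lambda\varepsilon}4 .
$$
For $r=\infty$ we have $2\varepsilon<\rho$, so $\omega_j(\varepsilon)\le\eta\varepsilon$. In all cases
$$
\max\{\gamma,\omega_j^{(r)}(\varepsilon)\}\le\lambda\varepsilon/2\quad\text{in }\mathcal P_j. \tag{5}
$$

3) *A point with $H(z)\ge0$ fails in one of the problems.* If $|u|>\varepsilon$, it violates (3) in $\mathcal P_0$. Otherwise
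$$
\frac1M\sum_{m=1}^M w_m(x)=H(z)+\beta-\lambda u\ge\lambda\varepsilon. \tag{6}
$$
So $w_j(x)\ge\lambda\varepsilon$ for some $j$. By (5), the point violates (3) in $\mathcal P_j$.

4) *The problems give the same answers wherever $H(z)\ge0$.* At such a point $\mu(x)\ge\beta$, and therefore
$$
\|x-a_j\|\le\|x\|+1\le\mu(x)+2\le3\mu(x)/\beta .
$$
Thus the last term in $\mathcal P_j$ is strictly smaller than $\eta\mu(x)$ and is inactive.

5) *Conclusion.* Let the method make at most $N\le2^{-12}T$ calls. Then $8N\le D$, so $N+1\le D/4$. Run the method on $\mathcal P_0$ with random $\sigma$. Each answer is determined by the query, $H(z)$ and $\nabla H(z)$. Apply Lemma 3, counting the output as one more point. With probability at least $1/2$, all queries and the output satisfy $H(z)\ge0$.

On this event, step 4 shows that the runs on $\mathcal P_0,\dots,\mathcal P_M$ with the same random seed coincide. By step 3, one of them fails. So the $M+1$ failure probabilities, averaged over $\sigma$, sum to at least $1/2$. ∎

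Now consider the class of functionals in [4, Corollary 2]. Let each of $f,g_1,\dots,g_M$ be a maximum of finitely many convex pieces with $L$-Lipschitz gradients. Let $G_f$ and $G_m$ be the largest gradient norms at $x_*$ among the pieces of $f$ and of $g_m$. The estimate of [4], extended to the constraints, reads
$$
f(\bar x)-f(x_*)\le\varepsilon G_f+\frac{L\varepsilon^2}2,\qquad
g_m(\bar x)\le\varepsilon G_m+\frac{L\varepsilon^2}2\quad\forall m. \tag{7}
$$
Apply the quadratic upper bound at $x_*$ to each piece and use (2). This shows that every $(\varepsilon,2)$-solution with floor $\gamma\le L\varepsilon^2/2$ satisfies (7). Although (7) is a weaker requirement, the same lower bound holds.

**Theorem 2.** *Let $M\le K/64$. There is a finite family of problems of this class, with $L=3$, $G_f,G_m\le1$ and dimension at most $M+1+MK^3$, with the following property. Every randomized method making at most $2^{-12}MK^3$ calls violates (7) on some problem of the family with probability at least $1/(2M+2)$.*

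*Proof.* Keep $\rho,\lambda,\beta,D,w_m,a_j$ from the preceding proof, with $r=2$. Then $\rho\lambda=32\varepsilon$. Keep $f=\max\{u,-u\}$, and redefine
$$
\mu(x)=\max\{H(z)+\beta,\ \|x\|^2-1\},\qquad
g_m=\max\Big\{\tfrac12[w_m+\rho]_+^2-\tfrac12\rho^2,\ \varepsilon\mu\Big\}.
$$
This gives $\mathcal P_0$. To obtain $\mathcal P_j$, add the term $\frac{\varepsilon\beta}8\|x-a_j\|^2$ to the maximum defining each $g_m$. As before, $a_0$ solves $\mathcal P_0$, and $a_j$ is the only feasible point of $\mathcal P_j$.

Let $w_{m,i}$ be the affine functional obtained from $w_m$ by replacing $H(z)$ with $\sigma_iz_i$. The pieces of $g_m$ are
$$
\tfrac12[w_{m,i}+\rho]_+^2-\tfrac12\rho^2,\qquad \varepsilon(\sigma_iz_i+\beta),\qquad \varepsilon(\|x\|^2-1),
$$
together with the added term. Their gradients are 3-Lipschitz and have norm at most 1 at the indicated solutions.

In $\mathcal P_j$ we have $w_{j,i}(a_j)=-\rho$ for every $i$. So the pieces of $g_j$ of the first kind have zero gradient at $a_j$, and $G_j\le2\varepsilon$. Hence (7) requires $g_j(\bar x)<4\varepsilon^2$.

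Suppose $H(z)\ge0$. Then $\|x-a_j\|^2\le2\mu(x)+4\le6\mu(x)/\beta$, so the added term is inactive. If $x$ satisfies (7) in $\mathcal P_0$, then $|u|\le\varepsilon+\frac32\varepsilon^2\le\frac32\varepsilon$. The identity in (6) gives some $j$ with $w_j(x)\ge\lambda\varepsilon/2$. Therefore
$$
g_j(x)\ge\rho\,w_j(x)\ge16\varepsilon^2,
$$
and (7) fails in $\mathcal P_j$. Step 5 of the preceding proof now applies unchanged. ∎

**Remark 2.** Theorem 1 remains true for problems with a strictly feasible point. In $\mathcal P_j$ replace $\|x-a_j\|$ by $\|x-a_j\|-\nu$, where $\nu=\lambda\varepsilon/8$. The point $a'=(0,0,-1.1\beta\sigma)$ is strictly feasible in $\mathcal P_0$. Points of the open segment $(a_j,a')$ close to $a_j$ are then strictly feasible in $\mathcal P_j$. Every solution of $\mathcal P_j$ lies within $\nu$ of $a_j$. So the bound (5) increases by at most $2\nu$ and stays below $\lambda\varepsilon$.

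## 3. A modification of mirror descent with self-tuning tolerances

We return to an arbitrary norm and prox-function. The aim is to raise the tolerance of a constraint only when the increase is provably compatible with (3).

If $g_m(x)>0$, then $\nabla g_m(x)\ne0$, and we may form the *normalized linearization*
$$
\ell(y)=\frac{g_m(x)+\langle\nabla g_m(x),y-x\rangle}{\|\nabla g_m(x)\|_*}.
$$
It satisfies $\|\nabla\ell\|_*=1$ and $\ell(x_*)\le0<\ell(x)$.

**Lemma 4.** *Let $Q\ge1$ and $\theta=\varepsilon Q^{1/r}$. If $\ell(x_*)\ge-\theta/2$ and $\ell(x)\le\theta/(4Q)$, then $2g_m(x)\le\omega_m^{(r)}(\varepsilon)$.*

*Proof.* The maximum of $\ell$ over the ball of radius $\theta$ around $x_*$ is at least $\theta/2$. Hence $\omega_m(\theta)\ge\|\nabla g_m(x)\|_*\theta/2$, and
$$
2g_m(x)=2\|\nabla g_m(x)\|_*\,\ell(x)\le\omega_m(\theta)/Q\le\omega_m^{(r)}(\varepsilon).\qquad∎
$$

The first hypothesis involves the unknown $x_*$. To establish it, we keep a main point $p$ and an auxiliary point $q$, and query a convex combination of them. A linearization that gives too little progress at $p$ is passed to $q$.

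**Lemma 5.** *Let $0<\alpha\le1$, $\kappa=R/\sqrt n$, $\delta=\alpha\kappa$ and $q^1=x^0$. For $k=1,\dots,n'$, where $n'\le n$, let $p^k\in X$ be arbitrary, and let*
$$
x^k=(1-\alpha)p^k+\alpha q^k,\qquad q^{k+1}=\mathrm{Mirr}_{q^k}(\kappa\nabla\ell_k).
$$
*Assume that $\ell_k$ is affine, $\|\nabla\ell_k\|_*\le1$, $\ell_k(x_*)\le0\le\ell_k(x^k)$ and $(1-\alpha)\ell_k(p^k)\le\delta$. Then $\|q^k-x_*\|\le2R$ for all $k\le n'+1$. Moreover, the nonnegative numbers $s_k=\ell_k(x^k)/\alpha-\ell_k(x_*)$ satisfy*
$$
\sum_{k=1}^{n'}s_k\le2n\kappa. \tag{8}
$$

*Proof.* Since $\ell_k$ is affine, $\ell_k(q^k)\ge\ell_k(x^k)/\alpha-\kappa$. Lemma 1 gives
$$
V(q^{k+1},x_*)\le V(q^k,x_*)-\kappa s_k+\tfrac32\kappa^2 .
$$
Summing over $k\le j$ yields
$$
V(q^{j+1},x_*)+\kappa\sum_{k\le j}s_k\le2R^2=2n\kappa^2,
$$
which proves both claims. ∎

In both algorithms below, a productive point with $\nabla f=0$ is returned immediately. Such a point minimizes $f$ on $E$.

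---

**Algorithm 1** (mirror descent with self-tuning tolerances).

**Input:** $\varepsilon,\Theta_0,r$ and $\gamma>0$. Put
$$
\theta=\varepsilon(MK)^{1/r},\quad B=\lceil64MR^2/\theta^2\rceil,\quad n=4MB,\quad \kappa=\frac R{\sqrt n},\quad \alpha=\frac1{8K},\quad \delta=\alpha\kappa .
$$
Start with $p=q=x^0$, tolerances $\tau_m=\gamma$ and counters $c_m=0$.

**Repeat:**

1. Call the oracle at $x=(1-\alpha)p+\alpha q$.
2. If $g_m(x)\le\tau_m$ for all $m$, declare $x$ *productive* and set $p\leftarrow\mathrm{Mirr}_p\big(\frac\varepsilon2\nabla f(x)/\|\nabla f(x)\|_*\big)$.
3. Otherwise choose any $m$ with $g_m(x)>\tau_m$, and let $\ell$ be its normalized linearization.
   - *Non-productive step.* If $\ell(p)\ge\delta$, set $p\leftarrow\mathrm{Mirr}_p(\delta\nabla\ell)$.
   - *Auxiliary step.* If $\ell(p)<\delta$, set $q\leftarrow\mathrm{Mirr}_q(\kappa\nabla\ell)$. If also $\ell(x)\le4\delta$, increase $c_m$ by one. If now $c_m=B$, double $\tau_m$ and set $c_m=0$.
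4. After every $n$-th auxiliary step, end the current *phase*: set $q=x^0$ and reset all counters to zero.

**Until** the squares of the step sizes ($\varepsilon/2$ or $\delta$) applied to $p$ sum to more than $R^2$.

**Output:** the productive point with the smallest value of $f$.

---

**Theorem 3.** *Let $1\le r\le\infty$, $(MK)^{1/r}\le K$ and $\gamma>0$. Suppose $\omega_m^{(r)}(\varepsilon)\le2^\Lambda\gamma$ for all $m$, where $\Lambda\ge0$ need not be known. Then Algorithm 1 returns an $(\varepsilon,r)$-solution with floor $\gamma$ after at most*
$$
260\,(MK)^{2-2/r}\,(64K^2+\Lambda+2)
$$
*oracle calls.*

*Proof.* The parameters give $\kappa\le\theta/(16M)$. Since $\theta\le R$,
$$
n\le256M^2R^2/\theta^2+4M\le260(MK)^{2-2/r}.
$$
Lemma 5 applies to the auxiliary steps of each phase.

1) *Every doubling is safe.* A doubling of $\tau_m$ is caused by $B$ steps within one phase. By (8), one of them has
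$$
-\ell(x_*)\le2n\kappa/B=8M\kappa\le\theta/2 .
$$
That step also has $\ell(x)\le4\delta\le\theta/(4MK)$. Lemma 4 with $Q=MK$ gives $2\tau_m<2g_m(x)\le\omega_m^{(r)}(\varepsilon)$.

Thus $\tau_m\le\max\{\gamma,\omega_m^{(r)}(\varepsilon)\}$ throughout, and every productive point satisfies the constraint inequalities in (3). Also, each tolerance is doubled at most $\Lambda$ times.

2) *The number of steps.* An auxiliary step with $\ell(x)>4\delta$ has $s_k>4\kappa$. By (8), a complete phase therefore increases counters at least $n/2=2MB$ times. Fewer than $MB$ of these increments remain unused at its end. So a complete phase contains at least $M$ doublings.

Hence there are at most $\Lambda$ complete phases and at most $(\Lambda+1)n$ auxiliary steps. Since $\delta\le\varepsilon/2$, the point $p$ is updated at most $R^2/\delta^2+1=64K^2n+1$ times. Adding these counts gives the stated bound.

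3) *The objective.* Suppose no productive point has $v_f(x)\le\varepsilon$. We show by induction that each step of size $h$ applied to $p$ lowers $V(p,x_*)$ by at least $h^2/2$.

At a non-productive step, $\langle\nabla\ell,p-x_*\rangle=\ell(p)-\ell(x_*)\ge\delta$, so Lemma 1 gives the claim.

At a productive step, the induction hypothesis gives $\|p-x_*\|\le R$, and Lemma 5 gives $\|q-x_*\|\le2R$. Hence $\|x-p\|\le3\alpha R\le\varepsilon/2$, and
$$
\frac{\langle\nabla f(x),p-x_*\rangle}{\|\nabla f(x)\|_*}\ge v_f(x)-\frac\varepsilon2>\frac\varepsilon2 .
$$
Lemma 1 again gives the claim.

The stopping rule would now force $V(p,x_*)<0$. So some productive point has $v_f\le\varepsilon$, and Lemma 2 completes the proof. ∎

In the following corollaries, the setting is that of Section 2 and the worst case is taken over all dimensions. The implied constants are absolute.

**Corollary 1.** *Let $(MK)^{1/r}\le K/8$ and $2^{-K^2}\le\gamma\le\varepsilon^2/M$. For 2-Lipschitz functionals, the deterministic complexity of (3) is $\Theta(M^{2-2/r}K^{4-2/r})$.*

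*Proof.* Here $\omega_m^{(r)}(\varepsilon)\le2\varepsilon\le1$. Apply Theorem 1, and Theorem 3 with $\Lambda=K^2$. ∎

**Corollary 2.** *Let $M\le K/64$. For maxima of smooth convex functionals with $L=3$ and $G_m\le1$, the deterministic complexity of (7) is $\Theta(MK^3)$.*

*Proof.* Apply Theorem 2, and Theorem 3 with $r=2$, $\gamma=L\varepsilon^2/2$ and $\Lambda=\log_2(1+K)$. ∎

**Remark 3.** For finite $r$, some restriction on $M$ in Theorem 1 is necessary. Replace $X$ by $\{x\in X:d(x)\le\Theta_0^2\}$, so that always $\ell(x_*)\ge-2R$. Put $h=R(4K)^{-r}$. By Lemma 4 with $Q=(4K)^r$, the test $g_m(x)\le h\|\nabla g_m(x)\|_*$ of [7] implies $g_m(x)\le\omega_m^{(r)}(\varepsilon)$. A constraint that fails the test has $v_{g_m}(x)>h$. The argument of Remark 1 with step $h$ then gives $\lceil(4K)^{2r}\rceil$ calls for every $M$. For fixed $r$, this is the order of the lower bound at $M\asymp K^{r-1}$.

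## 4. A modified algorithm without an absolute tolerance

We now remove both $\gamma$ and $\Lambda$. Instead of maintaining tolerances, the method selects a productive point at the end of each phase by discarding the points with the largest violations. The main point minimizes $d$ over an intersection of cuts, as in prox-level methods [13]. We count oracle calls only.

---

**Algorithm 2** (selection of productive points by rank).

**Input:** $\varepsilon,\Theta_0,r$. Put
$$
B=\lceil32M^3K^{2-2/r}\rceil,\quad n=2MB,\quad \kappa=\frac R{\sqrt n},\quad \alpha=\frac1{8K},\quad \delta=\alpha\kappa .
$$
Start with $Y=\{y\in X:d(y)\le\Theta_0^2\}$, $q=x^0$ and an empty list.

**While** $Y\ne\varnothing$:

1. Set $p=\arg\min_Yd$ and call the oracle at $x=(1-\alpha)p+\alpha q$. Let $J=\{m:g_m(x)>0\}$, with normalized linearizations $\ell_m$ for $m\in J$.
2. If $\ell_m(p)\ge\delta$ for some $m\in J$, replace $Y$ by $Y\cap\{\ell_m\le0\}$.
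3. Otherwise append $x$ to the list and set $q\leftarrow\mathrm{Mirr}_q\big(\frac\kappa M\sum_{m\in J}\nabla\ell_m\big)$.
4. If the list has $n$ entries, end the phase. For each $m$, mark $B$ entries with the largest values of $g_m$. Declare any unmarked entry $\hat x$ *productive*, and set
$$
Y\leftarrow Y\cap\{y:\langle\nabla f(\hat x),\hat x-y\rangle\ge\varepsilon\|\nabla f(\hat x)\|_*\}.
$$
Empty the list and set $q=x^0$.

**Output:** the productive point with the smallest value of $f$.

---

**Theorem 4.** *For $1\le r\le\infty$ and any problem (1) satisfying the assumptions of Section 1, Algorithm 2 returns an $(\varepsilon,r)$-solution with floor $0$. It makes $O(M^4K^{4-2/r})$ calls, with an absolute implied constant.*

*Proof.* Put $\theta=\varepsilon K^{1/r}$. Then $\kappa\le\theta/(8M^2)$ and $n\le66M^4K^{2-2/r}$.

1) *The constraints.* Apply Lemma 5 to the entries $x^1,\dots,x^n$ of a complete phase, with the affine functionals $\frac1M\sum_{m\in J_k}\ell_{k,m}$. Writing $s_{k,m}=\ell_{k,m}(x^k)/\alpha-\ell_{k,m}(x_*)$, we obtain
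$$
\sum_{k=1}^n\sum_{m\in J_k}s_{k,m}\le2nM\kappa=4M^2\kappa B\le B\theta/2 .
$$
So fewer than $B$ pairs have $s_{k,m}>\theta/2$. Every other pair satisfies
$$
\ell_{k,m}(x_*)\ge-\theta/2,\qquad \ell_{k,m}(x^k)\le\alpha\theta/2\le\theta/(4K).
$$
By Lemma 4 with $Q=K$, for each $m$ fewer than $B$ entries have $g_m>\omega_m^{(r)}(\varepsilon)$. All such entries are marked. At most $MB=n/2$ entries are marked in total. Hence $\hat x$ exists and satisfies the constraint inequalities in (3).

2) *The number of steps.* The sets $Y$ decrease. By optimality of $p$ and strong convexity, every later main point $p'$ satisfies
$$
d(p')\ge d(p)+\tfrac12\|p'-p\|^2 . \tag{9}
$$
Also $0\le d\le R^2/2$ on $Y$. A cut in step 2 either empties $Y$ or moves $p$ by at least $\delta$. So there are at most $R^2/\delta^2+1=64K^2n+1$ such cuts.

Let $\hat p,\hat q$ be the points from which $\hat x$ was formed. Both $\hat p$ and $x_*$ lie within $R$ of $x^0$, and $\|\hat q-x_*\|\le2R$. Hence $\|\hat x-\hat p\|\le4\alpha R=\varepsilon/2$. Every point surviving the cut in step 4 is at distance at least $\varepsilon$ from $\hat x$, and so at least $\varepsilon/2$ from $\hat p$.

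By (9), a complete phase that leaves $Y$ nonempty raises $\min_Yd$ by at least $\varepsilon^2/8$. Therefore at most $4K^2+1$ phases begin. The total number of calls is at most
$$
64K^2n+1+(4K^2+1)n\le70K^2n .
$$

3) *The objective.* Unless the method stops at a zero subgradient of $f$, it ends with $Y=\varnothing$. Initially $x_*\in Y$, and step 2 never removes $x_*$. So some cut in step 4 removes it, which means $v_f(\hat x)<\varepsilon$. Lemma 2 completes the proof. ∎

**Corollary 3.** *Fix $M\ge1$ and $1<r\le\infty$, and let $\varepsilon\to0$. In the Euclidean setting with unrestricted dimension, the complexity of (3) with $\gamma=0$ is $\Theta((\Theta_0/\varepsilon)^{4-2/r})$. For maxima of smooth convex functionals, the complexity of (7) is $\Theta((\Theta_0/\varepsilon)^3)$. Both statements hold for deterministic methods and for randomized methods with failure probability below $1/4$.*

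*Proof.* Theorem 4 gives the upper bounds. For the lower bounds, use Theorems 1 and 2 with one constraint, and add $M-1$ identically zero constraints. ∎

## 5. Concluding remarks

The table collects the dimension-free bounds for a fixed number of constraints, with $K=\sqrt2\,\Theta_0/\varepsilon$.

| Required bound on $g_m(\bar x)$ | Oracle calls |
|---|---|
| $\varepsilon$ times the global Lipschitz constant | $O(K^2)$, by [7] |
| $\omega_m(\varepsilon)$, supplied to the method | $O(K^2)$, by Remark 1 |
| $\varepsilon G_m+L\varepsilon^2/2$ for maxima of smooth functionals, $G_m$ unknown | $\Theta(K^3)$ |
| $\omega_m(\varepsilon)$, unknown | $\Theta(K^4)$ |

So the unequal treatment of objective and constraints in [4] cannot be removed at the rate $\varepsilon^{-2}$. The second kind of flexibility in [4] does survive: Algorithm 1 may use any constraint that exceeds its current tolerance.

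Two questions about the dependence on $M$ remain open. With zero floor, the deterministic lower and upper bounds contain $M^{2-2/r}$ and $M^4$ respectively. For randomized methods with constant failure probability, the exponent of $\varepsilon$ is determined above, but the dependence on $M$ is not.
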